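# On the Existence of Pure Equilibrium Strategies in Dynamic Gaussian Signaling Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper studies whether a committed sender needs to randomize in an $n$-stage signaling game with quadratic costs. The state and the bias are independent, stationary, $p$-dimensional Gauss-Markov processes with nondegenerate noise, and the signal has at least $p$ components. Prior work gives two answers: that a pure linear Stackelberg equilibrium exists only when the two scalar processes have the same autoregressive coefficient, and that one always exists. We show that neither is correct. A pure linear equilibrium exists for all parameter values if, and only if, $n=1$, or $p=1$ and $n\le3$. In the scalar game, one also exists at every horizon when the product of the two coefficients is non-negative, and the equilibrium actions are then unique. For every $n\geq4$, however, there is a nonempty open set of scalar games in which no pure strategy, linear or not, achieves the equilibrium. In all cases, it suffices to randomize at the first stage.

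## I. INTRODUCTION

This paper concerns signaling games in which a *sender* observes a state and a bias, and a *receiver* estimates the state from the sender's signals. The sender would like this estimate to track the sum of the state and the bias. Without commitment, such problems go back to [1]. With commitment, the solution concept is the Stackelberg equilibrium, as in Bayesian persuasion [2]. For a single stage with Gaussian variables and quadratic costs, a pure linear strategy is optimal [3], [4].

With several stages, today's signal also informs tomorrow's estimate, and the sender may gain by adding noise. Reference [5] has studied this question for stationary scalar processes with autoregressive coefficients $a_x$ and $a_\theta$. Its main result, [5, Theorem 2], states that the multi-stage game has a pure equilibrium in linear strategies exactly when $a_x=a_\theta$. Reference [6] has bounded the sender's cost by a semi-definite program (SDP). Its Theorem 4 states that this SDP always has a minimizer built from idempotent matrices, from which it concludes that pure linear strategies are always optimal when the signal has as many components as the state and the bias together. See [7] for the infinite horizon. In [8], the authors have shown that every feasible point of the SDP is attained by a linear-plus-noise strategy. They find noise useful against a receiver of worst-case type, and contrast this with the case of a known receiver, which is the case considered here.

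Here, we show that [5, Theorem 2] and [6, Theorem 4] both fail on open sets of parameters, and we give a replacement, Theorem 2. For stationary $p$-dimensional processes with nondegenerate noise and signals of dimension at least $p$, it determines exactly the dimensions and horizons at which a pure linear equilibrium is guaranteed. For scalar processes, it enlarges the condition $a_x=a_\theta$ to $a_xa_\theta\ge0$, with a scalar signal, and with optimality and uniqueness of the actions over all randomized nonlinear strategies. The trade-off described in [5] can nevertheless force the sender to randomize. In the stationary scalar game, this requires coefficients of opposite signs and at least four stages, and four stages are enough. We take the SDP and its realization by noisy signals from [6], [8], and include their short proofs.

Section II describes the model. Section III constructs linear equilibria that randomize only once. Section IV contains the main result, and Section V discusses what remains open.

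## II. PRELIMINARIES

Consider the state and bias processes in $\mathbb R^p$,
$$x_{k+1}=A_xx_k+w_k,\qquad \theta_{k+1}=A_\theta\theta_k+v_k.\tag{1}$$
The vectors $x_1,\theta_1,w_1,v_1,w_2,\dots$ are independent zero-mean Gaussian, with positive definite covariances $\Sigma_x,\Sigma_\theta,\Sigma_w,\Sigma_v$. Let $s_k:=[x_k'\ \theta_k']'$, $\omega_k:=[w_k'\ v_k']'$, and
$$A:=\mathrm{diag}(A_x,A_\theta),\quad \Sigma:=\mathrm{diag}(\Sigma_x,\Sigma_\theta),\quad W:=\mathrm{diag}(\Sigma_w,\Sigma_v).$$
The game is *stationary* if $\Sigma=A\Sigma A'+W$. Stationary games are parameterized by $(A_x,A_\theta,\Sigma_w,\Sigma_v)$, with $A$ of spectral radius below one.

Fix $r\ge p$. The signal $y_k\in\mathbb R^r$ is a Borel function of $s_1^k:=(s_1,\dots,s_k)$ and of a private random variable independent of the processes. A strategy is *pure* if it does not use this variable. As in [5], it is *linear* if $y_k$ is linear in $s_1^k$ and $z_1^k$, where the $z_j\sim\mathbb N(0,I_p)$ are independent private noises.

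The receiver minimizes $\sum_k\mathbb E\|x_k-u_k\|^2$, and so plays $u_k=\mathbb E\{x_k|y_1^k\}$. A sender strategy is a (Stackelberg) *equilibrium* if it minimizes
$$J=\sum_{k=1}^n\mathbb E\|x_k+\theta_k-u_k\|^2\tag{2}$$
over all strategies, given this response.

Let $\hat s_k:=\mathbb E\{s_k|y_1^k\}$, $\hat s_0:=0$, and $e_k:=s_k-\hat s_k$. Denote the covariances of $e_k$, $\hat s_k-A\hat s_{k-1}$, and $s_k-A\hat s_{k-1}$ by $P_k$, $G_k$, and $Q_k$. Since $e_k$ is orthogonal to square-integrable functions of $y_1^k$,
$$J=\sum_k\big(\mathrm{tr}(VP_k)+\mathbb E\|\theta_k\|^2\big),\qquad V:=\begin{bmatrix}I&I\\I&0\end{bmatrix},\tag{3}$$
and every strategy gives a feasible point of the SDP of [6]:
$$\begin{aligned}\min\ \sum_k\mathrm{tr}(VP_k)\quad\text{s.t.}\quad&P_k,G_k\succeq0,\quad P_k+G_k=Q_k,\\&Q_1=\Sigma,\quad Q_{k+1}=AP_kA'+W.\end{aligned}\tag{4}$$
Note that $Q_k\succ0$, and that $V$ has $p$ positive and $p$ negative eigenvalues.

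## III. LINEAR EQUILIBRIUM

This section does not need stationarity. A *solution* is a feasible point of (4) together with multipliers $M_k,\Lambda_k\succeq0$ such that
$$M_k-\Lambda_k=\Omega_k:=V-A'\Lambda_{k+1}A,\qquad\Lambda_{n+1}:=0,\tag{5}$$
$$M_kP_k=0,\qquad\Lambda_kG_k=0.\tag{6}$$
Conditions of this form are also used in dynamic rational inattention [9].

**Lemma 1.** *(a) A solution exists. Given its multipliers, the minimizers of (4) are exactly the feasible points satisfying (6).*

*(b) If the parameters converge to a limit with $\Sigma,W\succ0$, any corresponding sequence of solutions has a subsequence converging to a solution for the limit.*

*(c) In every solution, $\mathrm{rank}\,\Lambda_k\ge p$, $\mathrm{rank}\,G_k\le p$, and $\mathrm{rank}\,P_k\ge p$.*

*Proof.* For a feasible point and multipliers satisfying (5), summation over $k$ gives
$$\sum_k\mathrm{tr}(VP_k)=\sum_k\mathrm{tr}(M_kP_k+\Lambda_kG_k)-\mathrm{tr}(\Lambda_1\Sigma)-\sum_{k\ge2}\mathrm{tr}(\Lambda_kW).$$
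The feasible set is compact, and $P_k=G_k=Q_k/2$ is strictly feasible. Hence there is no duality gap and both optima are attained [10, Sec. 5.9], which gives (a). At a solution the first sum on the right vanishes, so the identity bounds the $\Lambda_k$ locally uniformly in the parameters. This gives (b). Finally, (5) yields $\Lambda_k\succeq-V$, and (c) follows from (6) and $P_k+G_k\succ0$. □

The next theorem reduces the question of purity to the first stage. The idea is that what the sender has concealed in the past supplies all the noise needed later.

**Theorem 1.** *There is a linear equilibrium with $p$-dimensional signals that uses no private noise other than $z_1$. A pure linear equilibrium exists if, and only if, (4) has a minimizer for which $\Sigma^{-1/2}G_1\Sigma^{-1/2}$ is idempotent. The games without a pure linear equilibrium form an open set.*

*Proof.* Take a minimizer. By Lemma 1(c), $Q_k^{-1/2}G_kQ_k^{-1/2}=\sum_{i=1}^p\pi_{k,i}o_{k,i}o_{k,i}'$ with orthonormal $o_{k,i}$ and $\pi_{k,i}\in[0,1]$. As in [8], set
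$$y_{k,i}=\sqrt{\pi_{k,i}}\;o_{k,i}'Q_k^{-1/2}s_k+\sqrt{1-\pi_{k,i}}\;z_{k,i},\qquad i=1,\dots,p.\tag{7}$$
Inductively, the innovation of $y_k$ has covariance $I$, and its $i$th entry has covariance $\sqrt{\pi_{k,i}}\,Q_k^{1/2}o_{k,i}$ with $s_k$. Thus (7) realizes the minimizer and is an equilibrium.

We now replace $z_2,\dots,z_n$ in turn. For $k\ge2$, let $\tilde e:=s_k-A\hat s_{k-1}=Ae_{k-1}+\omega_{k-1}$. The Gaussian residual $e_{k-1}-\mathbb E\{e_{k-1}|\tilde e\}$ is linear in $(s_{k-1},s_k,y_1^{k-1})$. It is independent of $(\tilde e,y_1^{k-1})$, and hence of $(s_k,y_1^{k-1})$. Its covariance is
$$P_{k-1}^{1/2}\big(I+P_{k-1}^{1/2}A'W^{-1}AP_{k-1}^{1/2}\big)^{-1}P_{k-1}^{1/2},$$
which has rank at least $p$. So some linear image of the residual is $\mathbb N(0,I_p)$, and using it in place of $z_k$ preserves the law of $(s_k,y_1^k)$. This proves the first claim.

If every $\pi_{1,i}$ is $0$ or $1$, we replace the entries of $y_1$ with $\pi_{1,i}=0$ by zero, and the construction is pure. Conversely, if $y_1=Ls_1$, then $\Sigma^{-1/2}G_1\Sigma^{-1/2}$ is the orthogonal projection onto the range of $\Sigma^{1/2}L'$. Idempotence is preserved under limits, so Lemma 1(b) gives the last claim. □

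In particular, a strategy is an equilibrium exactly when its covariances minimize (4). Also, equilibrium within the linear strategies, the notion used in [5], is the same as linear equilibrium in our sense.

Call stage $k$ of a solution *regular* if $\mathrm{rank}\,M_k\ge p$, and call the solution regular if all its stages are. At a regular stage, (6), Lemma 1(c), and $Q_k\succ0$ imply that $P_k,G_k,M_k,\Lambda_k$ all have rank $p$, and that
$$\ker M_k=\mathrm{range}\,P_k\quad\text{and}\quad\ker\Lambda_k=\mathrm{range}\,G_k$$
are complementary subspaces. We then write $M_k=m_km_k'$ and $\Lambda_k=\lambda_k\lambda_k'$, where $[m_k\ \lambda_k]$ is square and invertible. By Lemma 1(a), every equilibrium satisfies, at such a stage,
$$m_k'e_k=0,\qquad\lambda_k'(\hat s_k-A\hat s_{k-1})=0\quad\text{a.s.}\tag{8}$$

**Lemma 2.** *Suppose that a regular solution exists. Then $y_k=m_k's_k$ is an equilibrium, and all equilibria induce the same actions almost surely. Moreover, the solution is unique, and the solutions for nearby parameters are close to it and regular.*

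*Proof.* The ranks of $P_k$ and $G_k$ force all $\pi_{k,i}=1$ in (7). Since $Q_km_k=G_km_k$ spans the range of $G_k$, the signal (7) is an invertible transform of $m_k's_k$. By (8), $\hat s_k$ is determined by $s_k$ and $\hat s_{k-1}$, so the actions are unique.

In any other solution, Lemma 1(a) confines the ranges of $P_k$ and $G_k$ to the two complementary subspaces above, and the ranges of $M_k$ and $\Lambda_k$ to their orthogonal complements. Hence $Q_k$ determines $(P_k,G_k)$, and $\Omega_k$ determines $(M_k,\Lambda_k)$. Forward and backward induction give uniqueness. The last claim follows from Lemma 1(b), since regularity is an open condition. □

## IV. PURE EQUILIBRIUM

We first give three sufficient conditions for regularity, and then construct games in which noise is necessary. The first condition holds in any dimension.

**Lemma 3.** *If $n=1$, or if $A_xA_\theta'=cI\preceq A_\theta A_\theta'$ for some $c\ge0$, then every solution is regular.*

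*Proof.* Since $M_k\succeq\Omega_k$, stage $k$ is regular whenever $\Omega_k$ has $p$ positive eigenvalues. In that case $\Omega_k=m_km_k'-\lambda_k\lambda_k'$ gives $\lambda_k'\Omega_k^{-1}\lambda_k=-I$. This applies to $\Omega_n=V$, which settles $n=1$.

We have $V^{-1}=\begin{bmatrix}0&I\\I&-I\end{bmatrix}$, so the second hypothesis gives $AV^{-1}A'\preceq cV^{-1}$. Suppose that stage $k+1$ is regular and $\lambda_{k+1}'V^{-1}\lambda_{k+1}\preceq0$. Then $\mu:=A'\lambda_{k+1}$ satisfies $\mu'V^{-1}\mu\preceq0$, so $V-t\mu\mu'$ is invertible for all $t\in[0,1]$. Thus $\Omega_k$ has the inertia of $V$, and stage $k$ is regular. Furthermore,
$$\Omega_k^{-1}=V^{-1}+V^{-1}\mu(I-\mu'V^{-1}\mu)^{-1}\mu'V^{-1}\succeq V^{-1},$$
so $\lambda_k'V^{-1}\lambda_k\preceq-I$. Backward induction completes the proof. □

Next, consider the stationary scalar game, with $a:=a_x$, $b:=a_\theta$, and variances $\sigma_x^2,\sigma_\theta^2$. After standardizing $x_k$ and $\theta_k$ and dividing the cost by $\sigma_x\sigma_\theta$, we have
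$$\Sigma=I,\quad W=I-A^2,\quad V=\begin{bmatrix}\epsilon&1\\1&0\end{bmatrix},\quad\epsilon:=\sigma_x/\sigma_\theta.$$
By induction, $P_k,G_k\preceq Q_k\preceq I$. We denote matrix entries by superscripts, and put
$$\alpha_k:=\Lambda_k^{11},\quad\beta_k:=\Lambda_k^{22},\quad\gamma_k:=-\Lambda_k^{12},\quad q_k:=-P_k^{12},\quad q_0:=0.$$
Then (4) and (5) give
$$\begin{aligned}M_k^{11}&=\epsilon+\alpha_k-a^2\alpha_{k+1},&M_k^{22}&=\beta_k-b^2\beta_{k+1},\\M_k^{12}&=1-\gamma_k+ab\gamma_{k+1},&G_k^{12}&=q_k-ab\,q_{k-1}.\end{aligned}\tag{9}$$
If $\Lambda_{k+1}$ has rank at most one, then
$$D_k:=-\det\Omega_k=1+2ab\gamma_{k+1}+\epsilon b^2\beta_{k+1}.\tag{10}$$
Stage $k$ is regular if $D_k>0$. At a regular stage, (6) shows that, with positive proportionality factors,
$$P_k\propto\begin{bmatrix}M_k^{22}&-M_k^{12}\\-M_k^{12}&M_k^{11}\end{bmatrix},\qquad G_k\propto\begin{bmatrix}\beta_k&\gamma_k\\\gamma_k&\alpha_k\end{bmatrix}.\tag{11}$$

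The next two proofs follow the solution along the stationary games with coefficients $(ta,tb)$, $t\in[0,1]$, and fixed $\epsilon$. At $t=0$, the matrices $M_k$ and $\Lambda_k$ are the positive and negative parts of $V$, so that
$$M_k^{12}>0\quad\text{and}\quad\gamma_k>0,\qquad k=1,\dots,n.\tag{12}$$

**Lemma 4.** *In the stationary scalar game, if $ab\ge0$ or $\max(|a|,|b|)\le0.7$, then there is a regular solution satisfying (12).*

*Proof.* Since (12) implies regularity, the set of $t$ with such a solution is open by Lemma 2. To show that it is closed, it suffices by Lemma 1(b) to take a solution with all $M_k^{12},\gamma_k\ge0$ and prove that these inequalities are strict. The hypothesis holds along the path, so we again write $(a,b)$ for the coefficients.

*Case 1: $ab\ge0$.* Backward induction in (10) gives $D_k\ge1$, so the solution is regular. By (11), $q_k$ has the sign of $M_k^{12}$, and $G_k^{12}$ has the sign of $\gamma_k$. If $M_k^{12}=0$, then $G_k^{12}=-ab\,q_{k-1}\le0$. This gives $\gamma_k=0$ and $M_k^{12}\ge1$, a contradiction. Hence, for every $j$,
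$$c_j:=M_j^{12}/M_j^{11}=q_j/P_j^{22}>0.$$

Suppose that $\gamma_k=0$. Then $q_k=ab\,q_{k-1}$, so $k\ge2$. Since $\beta_k\ge M_k^{22}>0$ and $\Lambda_k$ has rank one, $\alpha_k=0$, and so $G_k^{22}=0$. Therefore
$$P_k^{22}=1-b^2+b^2P_{k-1}^{22}\ge P_{k-1}^{22},$$
which gives $c_k\le ab\,c_{k-1}<c_{k-1}$. But (9) with $\alpha_k=\gamma_k=0$ gives $c_k\ge1/\epsilon\ge c_{k-1}$, a contradiction.

*Case 2: $\rho:=-ab>0$ and $|a|,|b|\le0.7$.* By (9), $M_k^{12}+\gamma_k\le1$. Backward induction gives $D_k\ge1-2\rho>0$, so the solution is regular. Since $G_k^{12}\ge q_k\ge0$, we only need to exclude $q_k=0$.

Let $j$ maximize $\beta_j$. Then $M_j^{22}\ge(1-b^2)\beta_j$ and $Q_j^{22}\ge1-b^2$. By (11) and $0\preceq G_j\preceq I$,
$$(1-b^2)^2\beta_j\le M_j^{22}P_j^{22}+\beta_jG_j^{22}=M_j^{12}q_j+\gamma_jG_j^{12}\le G_j^{12}\le\tfrac12.\tag{13}$$
In the same way, $(1-a^2)^2\max_j\alpha_j\le\frac12$.

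Suppose that $q_k=0$. Then $M_k^{12}=0$ and $\gamma_k\ge1-\rho$. Hence $G_k^{12}=\rho q_{k-1}>0$, so $k\geq2$. Since $M_k$ has rank one, one of its diagonal entries vanishes. If $M_k^{22}=0$, then $\beta_k=b^2\beta_{k+1}$ and $P_k^{11}=0$. Using $P_{k-1}^{11}\ge q_{k-1}^2$,
$$G_k^{11}=1-a^2+a^2P_{k-1}^{11}\ge2|a|\sqrt{1-a^2}\,q_{k-1}.$$
Now $\gamma_kG_k^{11}=\beta_kG_k^{12}$ and (13) yield
$$4(1-\rho)\sqrt{1-a^2}\,(1-b^2)^2\le|b|^3.$$
The left side is at least $4(0.51)^{7/2}>0.37$, and the right side is at most $0.343$, a contradiction. If $M_k^{11}=0$, then $\alpha_k\le a^2\alpha_{k+1}$, and the same argument applies with the coordinates exchanged. □

For short horizons, no condition on the coefficients is needed.

**Lemma 5.** *Every stationary scalar game with $n\le3$ has a regular solution.*

*Proof.* By Lemma 4, we may assume that the coefficients have opposite signs. Suppose that the claim fails. By Lemma 2, there is a first $t>0$ on the path with no regular solution. A limit of regular solutions from below gives a non-regular solution at this $t$ in which $P_k,G_k,M_k,\Lambda_k$ have rank at most one. Since (4)–(6) are invariant under $A\mapsto-A$, in this proof we write the dynamics at this point as $A=\mathrm{diag}(a,-b)$ with $a,b\in(0,1)$. Put $\rho:=ab$ and $d:=\epsilon b(a+b)$.

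We have $D_n=1$, and $\det M_n=0$ reads $2\gamma_n+\epsilon\beta_n=1$. If $n\geq2$, (10) then gives $D_{n-1}=1-\rho+d\beta_n>0$. Therefore $n=3$ and $M_1=0$, so that
$$V=(A\lambda_2)(A\lambda_2)'-\lambda_1\lambda_1'=m_3m_3'-\lambda_3\lambda_3'.$$
Solving entrywise, and choosing the signs of the vectors, we find $X,Y>0$ with
$$A\lambda_2=\frac1{\sqrt X}\begin{bmatrix}\frac{X+\epsilon}2\\1\end{bmatrix},\quad m_3=\frac1{\sqrt Y}\begin{bmatrix}\frac{Y+\epsilon}2\\1\end{bmatrix},\quad\lambda_3=\frac1{\sqrt Y}\begin{bmatrix}\frac{Y-\epsilon}2\\-1\end{bmatrix}.$$
Let $\tilde X:=b^2X$, $\tilde Y:=a^2Y$, $R:=(\tilde Y/\tilde X)^{1/2}$, and $\langle u,v\rangle:=u'V^{-1}v=u_1v_2+u_2v_1-\epsilon u_2v_2$. Substitution gives
$$\begin{aligned}T&:=-1-\langle\lambda_2,\lambda_2\rangle=(1-\rho+d/\tilde X)/\rho,\\D_2&=1-\langle A\lambda_3,A\lambda_3\rangle=1-\rho+d/Y,\\B&:=\langle\lambda_2,A\lambda_3\rangle=\frac{\tilde X-\tilde Y+\epsilon(a+b)^2}{2(\tilde X\tilde Y)^{1/2}},\end{aligned}$$
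as well as $\langle Am_3,\lambda_2\rangle=-B-R$ and $\langle Am_3,A\lambda_3\rangle=d/Y$.

Write $P_2=ff'$ and $\nu:=\lambda_2'f$. Since $G_2\lambda_2=0$ and $Q_2\succeq W$,
$$\nu^2\ge\lambda_2'W\lambda_2>W^{11}\tilde X/(4\rho^2)+W^{22}/\tilde X.\tag{14}$$
With $\zeta:=\lambda_3'Af/\nu$, the equation $M_2f=0$ reads $f=\nu V^{-1}(\zeta A\lambda_3-\lambda_2)$. Multiplying it by $\lambda_3'A$, $\lambda_2'$, and $m_3'A$ gives
$$B=-\zeta D_2,\qquad\zeta^2=T/D_2,\qquad K:=\frac{m_3'Af}\nu=\frac{\zeta d}Y+B+R=R-(1-\rho)\zeta.$$
Finally, (6) gives $m_3'Q_3\lambda_3=0$, that is,
$$\nu^2\zeta K+W^{11}\frac{Y^2-\epsilon^2}{4Y}=\frac{W^{22}}Y.\tag{15}$$

If $\zeta>0$, then $B<0$, so $Y>\tilde X$ and $Y>\epsilon$. Hence $\zeta>1$ and $K>B+R>1$. By (14), the left side of (15) exceeds $W^{22}/\tilde X>W^{22}/Y$, a contradiction.

If $\zeta<0$, then $K>R$, and (15) gives $\nu^2|\zeta|R<W^{11}Y/4$. By (14), $\zeta^2\tilde X<b^4\tilde Y$. Inserting $\zeta^2=T/D_2$, we obtain
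$$(1-\rho)\tilde X+d<\rho b^4(1-\rho)\tilde Y+\rho^3b^2d.$$
But $B>0$ gives $\tilde Y<\tilde X+2d/b$. So the right side is at most $(1-\rho)\tilde X+(2\rho-\rho^2)d$, which is less than the left side. This is again a contradiction. □

We now turn to games that need noise. The first is not stationary, and can be checked by hand. In it, $[u,v]^{\otimes2}$ denotes $[u\ v]'[u\ v]$.

**Example 1.** Let $p=1$, $n=2$, $A=\mathrm{diag}(3,\frac12)$, $\Sigma=\mathrm{diag}(39,52)$, and $W=I$, with $V$ as in (3). Then
$$\begin{aligned}G_1&=8[2,1]^{\otimes2},&P_1&=\begin{bmatrix}7&-16\\-16&44\end{bmatrix},&\Lambda_1&=\tfrac18[1,-2]^{\otimes2},&M_1&=0,\\G_2&=3[4,-1]^{\otimes2},&P_2&=[4,-3]^{\otimes2},&\Lambda_2&=\tfrac18[1,4]^{\otimes2},&M_2&=\tfrac18[3,4]^{\otimes2}\end{aligned}$$
is a solution. By Lemma 1(a), in any minimizer $G_1,G_2,P_2$ are multiples of the matrices above. The multiples are fixed by $AG_1A'+G_2+P_2=A\Sigma A'+W$, since the three matrices on the left are linearly independent. The minimizer is thus unique, and $\mathrm{tr}(\Sigma^{-1}G_1)=38/39$. An idempotent matrix has integer trace, so there is no pure linear equilibrium.

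For stationary scalar games, we find the same structure near $(a,b)=(1,-1)$.

**Lemma 6.** *For every $n\ge4$, there is a nonempty open set of stationary scalar games with $ab<0$, each of which has a solution with the following properties in standardized coordinates:*

*(i) $G_1=\pi gg'$ with $0<\pi<1$, where $g$ is a unit vector spanning $\ker\Lambda_1$;*

*(ii) stages $2,\dots,n$ are regular;*

*(iii) $g'A\lambda_2$, $\lambda_3'Af_2$, and $m_3'Af_2$ are nonzero, where $f_2$ spans the range of $P_2$.*

*Proof.* Let
$$a=\sqrt{1-\delta(1+\eta)},\qquad b=-\sqrt{1-\delta(1-\eta)},\qquad\epsilon=\delta\kappa,$$
with $(\delta,\eta,\kappa)$ near $(0,\frac23,0)$. The values with $\delta,\kappa>0$ give an open set of games. In the orthonormal basis $[1\ \pm1]'/\sqrt2$, we have $\Sigma=I$ and
$$V=\begin{bmatrix}1&0\\0&-1\end{bmatrix}+\frac{\delta\kappa}2\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad W=\delta\begin{bmatrix}1&\eta\\\eta&1\end{bmatrix},\quad A=\begin{bmatrix}0&1\\1&0\end{bmatrix}-\frac\delta2\begin{bmatrix}\eta&1\\1&\eta\end{bmatrix}+O(\delta^2).$$

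*The candidate.* Introduce $2n+1$ unknowns $h_k,\tau_k\in\mathbb R$ and $\xi>0$. Set $\lambda_k:=[\delta h_k,\ 1+\delta\tau_k/2]'$ and $\Lambda_k:=\lambda_k\lambda_k'$, and define $M_k$ by (5). Define recursively
$$P_1:=\delta\xi I+(1-\delta\xi)\frac{\lambda_1\lambda_1'}{\|\lambda_1\|^2},\qquad P_k:=\frac{Q_k\lambda_k\lambda_k'Q_k}{\lambda_k'Q_k\lambda_k}\quad(k\ge2),$$
and $G_k:=Q_k-P_k$. For small $\delta>0$, this point is feasible, $\Lambda_kG_k=0$, and (i) holds with $\pi=1-\delta\xi$. With $f_k:=Q_k\lambda_k/\delta$ for $k\ge2$, we will solve the $2n+1$ scalar equations
$$\delta^{-1}M_1=0,\qquad\delta^{-1}M_kf_k=0\ \ (2\le k<n),\qquad\mathrm{diag}(1,\delta^{-1})M_nf_n=0.\tag{16}$$

*The limit equations.* We have
$$A\lambda_k=[1+\delta(\tau_k-1)/2,\ \ \delta(h_k-\eta/2)]'+O(\delta^2),$$
$$f_2=\frac W\delta\lambda_2+\xi A^2\lambda_2+(1-\delta\xi)\frac{\lambda_1'A\lambda_2}{\delta\|\lambda_1\|^2}A\lambda_1,\qquad f_{k+1}=\frac W\delta\lambda_{k+1}+\frac{f_k'A\lambda_{k+1}}{\lambda_k'f_k}Af_k.$$
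Hence the $f_k$ and the left sides of (16) extend analytically to $\delta=0$. There, $f_k=[\varphi_k\ \psi_k]'$ with
$$\varphi_2=h_1+h_2+\frac\eta2,\quad\psi_2=1+\xi,\quad\varphi_{k+1}=\varphi_k+\eta,\quad\psi_{k+1}=1+\frac{\varphi_k^2}{\psi_k}.\tag{17}$$
Let $\Delta_k:=h_k-h_{k+1}+\eta/2$. At $\delta=\kappa=0$, the matrices in (16) are
$$\begin{bmatrix}1-\tau_{k+1}&\Delta_k\\\Delta_k&\tau_k\end{bmatrix}\ \ (k<n),\qquad\begin{bmatrix}1&0\\h_n&\tau_n\end{bmatrix}\ \ (k=n).$$
With $\chi_k:=\varphi_k/\psi_k$, smooth invertible row operations turn (16) into
$$\begin{gathered}\varphi_n=\tau_n=\tau_1=\Delta_1=0,\qquad\tau_2=1,\\\Delta_k=-\chi_k(1-\tau_{k+1}),\qquad\tau_k=\chi_k^2(1-\tau_{k+1})\qquad(2\le k<n).\end{gathered}\tag{18}$$
We use $(\varphi_2,\Delta_1,\dots,\Delta_{n-1})$ as coordinates in place of the $h_k$. The equation $\varphi_n=0$ gives $\varphi_k=-(n-k)\eta$. The recursions then give all $\tau_k$ and $\Delta_k$ explicitly in terms of $\xi$. So (18) has a root with nonsingular Jacobian if the remaining equation $\tau_2(\xi)=1$ has a simple root $\xi>0$.

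*A simple root.* Take $\eta=2/3$, so that $|\varphi_2|\ge4/3$. Consider the truncated recursion
$$\bar\tau_n=0,\qquad\bar\tau_k=\chi_k^2\max(1-\bar\tau_{k+1},0),$$
which is continuous in $\xi\ge0$. At $\xi=0$, we have $|\chi_3|\le|\varphi_2|/(1+\varphi_2^2)\le\frac12$, so $\bar\tau_2\ge\frac34\varphi_2^2>1$. As $\xi\to\infty$, $\bar\tau_2\to0$. Choose $\xi>0$ with $\bar\tau_2=1$. Then $\bar\tau_3<1$.

Suppose that $\bar\tau_k\ge1$ for some $k\ge4$, and take the least such $k$. Then $|\chi_k|\ge1$, $\bar\tau_{k-1}=0$, and $\chi_{k-2}^2=\bar\tau_{k-2}\le1$. With $\varphi:=|\varphi_{k-1}|$, (17) gives $\psi_{k-1}\le1+\varphi+\eta$, and therefore
$$\psi_k\ge1+\frac{\varphi^2}{\varphi+1+\eta}>\varphi-\eta=|\varphi_k|.$$
This contradicts $|\chi_k|\geq1$. Thus the truncation is inactive, $\tau_2=1$, and $\tau_k<1$ for $k\ge3$. Regarding $\tau_k$ as a function of $\psi_k$, we have
$$\frac{d\tau_k}{d\psi_k}=-\frac{2\varphi_k^2(1-\tau_{k+1})}{\psi_k^3}+\chi_k^4\frac{d\tau_{k+1}}{d\psi_{k+1}}.$$
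By backward induction from $\tau_n\equiv0$, this is negative for $2\le k<n$. So the root is simple.

*Conclusion.* The implicit function theorem solves (16) for all $(\delta,\eta,\kappa)$ near $(0,\frac23,0)$. For small $\delta>0$ and $k\ge2$, the matrix $M_k$ annihilates $f_k\neq0$ and has a positive first diagonal entry. It is therefore positive semi-definite of rank one, and $M_kP_k=0$. Together with $M_1=0$, this gives a solution satisfying (i) and (ii).

At $\delta=0$, we have $|g'A\lambda_2|=1$, $\lambda_3'Af_2=\varphi_2\ne0$, and
$$\det[Af_2\ \ f_3]=\psi_2+\varphi_2^2-\varphi_2\varphi_3>0.$$
Since $m_3\perp f_3$, (iii) follows by continuity. □

A nonlinear pure strategy might still extract the required noise from $s_1$ itself. The next lemma rules this out. Its proof uses the characteristic function method by which linear regression conditions characterize Gaussian laws [11].

**Lemma 7.** *In the games of Lemma 6, the law of $(s_1,\hat s_1)$ is the same in every equilibrium, and no equilibrium is pure.*

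*Proof.* Take any equilibrium. By Lemma 1(a), $\hat s_1\in\mathrm{span}(g)$ almost surely, and (8) holds for $k\ge2$. In particular,
$$e_2=f_2\,\frac{\lambda_2'(Ae_1+\omega_1)}{\lambda_2'f_2}.$$
By (8), the variables $m_2'(Ae_1+\omega_1)$ and $m_3'(Ae_2+\omega_2)$ are functions of $y_1^3$, whereas $\lambda_3'(Ae_2+\omega_2)=\lambda_3'e_3$ has conditional mean zero given $y_1^3$.

The vectors $\mu_1:=Am_2$ and $\mu_2:=A\lambda_2$ form a basis of $\mathbb R^2$. By (iii), the three variables above are nonzero multiples of
$$\mu_1'e_1+N_1,\qquad\mu_2'e_1+N_2,\qquad\mu_2'e_1+N_3.$$
Here the $N_j$ are linear functions of $(\omega_1,\omega_2)$ that do not depend on the equilibrium. They are jointly Gaussian and independent of $(e_1,\hat s_1)$.

Let $\Psi(t,\hat t):=\mathbb E\exp(it'e_1+i\hat t'\hat s_1)$, which is continuously differentiable. For $t=t_1\mu_1+t_2\mu_2$, the conditional mean property gives
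$$\mathbb E\big\{(\mu_2'e_1+N_3)\exp(it'e_1+i\hat t'\hat s_1+it_1N_1+it_2N_2)\big\}=0.$$
Integrating out the $N_j$, we obtain
$$\mu_2'\nabla_t\Psi(t,\hat t)=\mathbb E\{N_3(t_1N_1+t_2N_2)\}\,\Psi(t,\hat t).\tag{19}$$
Fix $\hat t$. On the line $g't=g'\hat t$, we have $\hat t'\hat s_1=t'\hat s_1$, and so $\Psi(t,\hat t)=\mathbb E\exp(it's_1)=\exp(-\|t\|^2/2)$. Since $g'\mu_2\ne0$, every line in the direction $\mu_2$ meets this line. Along each of them (19) is a linear ordinary differential equation, so $\Psi$ is determined everywhere.

Hence $(s_1,\hat s_1)$ has the same law as under (7), where $g'\hat s_1=\pi g's_1+\sqrt{\pi(1-\pi)}\,z_1$. Its conditional variance given $s_1$ is $\pi(1-\pi)>0$. Under a pure strategy, $\hat s_1$ would be a function of $s_1$. □

We can now state the main result.

**Theorem 2.** *Consider stationary games (1)–(2) with positive definite covariances, dimension $p$, horizon $n$, and signal dimension $r\ge p$.*

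*(a) Every such game has a pure linear Stackelberg equilibrium if, and only if, $n=1$, or $p=1$ and $n\le3$. For every other pair $(p,n)$, the games without one form a nonempty open set.*

*(b) There is a pure, linear, memoryless equilibrium with $p$-dimensional signals, and all equilibria induce the same actions almost surely, in each of the following cases:*

1. *$p=1$, and $a_xa_\theta\ge0$ or $\max(|a_x|,|a_\theta|)\le0.7$. Here one can take $y_k=x_k+c_k\theta_k$ with $c_k>0$.*
2. *$p=1$ and $n\le3$.*
3. *$n=1$, or $A_xA_\theta'=cI\preceq A_\theta A_\theta'$ for some $c\ge0$.*

*(c) For $p=1$ and every $n\ge4$, there is a nonempty open set of games in which no pure Borel strategy is an equilibrium.*

*Proof.* Part (b) follows from Lemmas 2–5, where $c_k>0$ comes from (12). Part (c) follows from Lemmas 6 and 7. The set in (a) is open by Theorem 1. It remains to give a stationary game without a pure linear equilibrium for each $p\ge2$ and $n\ge2$.

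Let $E$ be the $p\times p$ matrix whose only nonzero entry is $E^{21}=1$. Take $A_x=3E$, $A_\theta=E/2$, and
$$\Sigma_w=\mathrm{diag}(39,1,\dots,1),\qquad\Sigma_v=\mathrm{diag}(52,1,\dots,1).$$
The stationary covariances are $\Sigma_x=\mathrm{diag}(39,352,1,\dots,1)$ and $\Sigma_\theta=\mathrm{diag}(52,14,1,\dots,1)$.

Group the $i$th entries of $x_k$ and $\theta_k$ into the $i$th pair. Then $V,\Sigma,W$ are block diagonal with $2\times2$ blocks, and the objective of (4) involves only the diagonal blocks of the $P_k$. The constraints on these blocks are decoupled, except that pair 1 at stage $k<n$ and pair 2 at stage $k+1$ are linked exactly as in Example 1. Conversely, any positive semi-definite blocks satisfying these constraints give a block diagonal feasible point.

Hence the diagonal blocks of every minimizer solve $n-1$ copies of Example 1 and a number of single-stage scalar problems. The latter are regular by Lemma 3. So the first diagonal block of $\Sigma^{-1/2}G_1\Sigma^{-1/2}$ has trace $38/39$, and each of the others is a projection of rank one. The total trace is $p-1/39$, which is not an integer. By Theorem 1, there is no pure linear equilibrium. □

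**Remark 1.** *Part (b) contains the "if" part of [5, Theorem 2] and disproves its "only if" part. The proof there infers from the optimality of zero noise that two noise-dependent terms are each non-negative, although only their sum is optimized. Example 1 and part (c) each disprove [6, Theorem 4]. The extreme point argument there lets the last-stage matrix vary nonlinearly with the preceding one, at a step where it must be held fixed. The SDP of [6] still gives the correct equilibrium cost, as [8] and Theorem 1 show.*

## V. CONCLUSIONS

In this paper, we have determined the dimensions and horizons at which every stationary Gaussian signaling game of the form (1)–(2), with nondegenerate noise and $r\ge p$, has a pure linear Stackelberg equilibrium. In the scalar game, unequal persistence of the state and the bias does not by itself call for randomization. Noise can be necessary only with coefficients of opposite signs and four or more stages, and for each such horizon it is necessary on an open set, even if nonlinear strategies are allowed.

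Theorem 1 gives an exact criterion for each individual game, but we have not found a closed form for the boundary of the noisy region when $a_xa_\theta<0$. For $p\ge2$, we have excluded only pure linear strategies. Nonlinear pure strategies in that case, and signals with fewer than $p$ components, remain to be studied.
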